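\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,enumitem}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\xx{{\bf x}}
\def\bb{{\bf b}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}
\def\ba{{\bf a}}
\def\bs{{\bf s}}
\def\bbeta{{\boldsymbol\beta}}
\def\bdelta{{\boldsymbol\delta}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cP{{\mathcal P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{A conditional computational threshold at smoothness one half\\ for interval-censored accelerated failure time regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interval-censored failure time is usually stored as the bracket between two examinations, because under independent monitoring the other examination times drop out of the likelihood. We study when the coefficients of the semiparametric accelerated failure time model can be computed from $n$ such brackets with $p$ covariates. We assume bounded, well-conditioned, sub-Gaussian covariates, $\ell_1$-bounded coefficients, and boundedly many covariate-dependent examinations that satisfy an overlap condition. The unknown error density is locally bounded above and below and is H\"older continuous of order $\alpha$. For $\alpha\ge1/2$, we give a globally convergent polynomial-time estimator with error $n^{-1/3}$, up to powers of $p$ and $\log n$. It needs neither exact failure times nor a shape constraint. For $\alpha<1/2$, no polynomial-time estimator has any polynomial rate, provided that learning parity with noise over the ternary field is hard. If that problem is subexponentially hard, then already with polylogarithmically many covariates and two examinations, polynomial-time estimators converge only logarithmically and polynomial-time variable selection fails, whereas exhaustive search has error $n^{-1/4}$. An exponential lower bound for statistical query algorithms holds unconditionally. Recording the first examination time restores a polynomial-time rate $(p/n)^{1/3}$ for every $\alpha$. Data that are ignorable for the likelihood can thus be indispensable for computation.
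\end{abstract}

\section{Introduction}
\label{sec1}

The semiparametric accelerated failure time (AFT) model regresses a log failure time on covariates without specifying the error distribution. Its use with right-censored data owes much to one computational fact: the Gehan estimating function is the gradient of a convex loss that does not involve this distribution \citep{FR94,Jin03}. The model can therefore be fitted with many covariates and combined with a penalty for variable selection. A recent example is the induced-smoothing broken adaptive ridge method of \citet{Seon26}.

Many clinical endpoints are instead interval-censored, so that a failure time is known only to lie in the bracket between two examinations. Estimators for such data include those of \citet{RTA95}, \citet{BRT01}, \citet{TC06} and, for a single examination, \citet{GH18}. They require solving nonmonotone equations or exploring a nonconvex criterion. \citet{Gao17}, \citet{Choi25} and \citet{Seon26} proposed simpler procedures, the last two based on a convex rank loss, and all three assume that a non-negligible proportion of failure times is observed exactly. This leaves a basic question. Without exact times, can the semiparametric AFT model be fitted from brackets in polynomial time by any method?

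Two special cases are understood. If the error density is known and log-concave, the log-likelihood is concave \citep{Bur81}; polynomial-time guarantees for Gaussian data coarsened to convex sets were given by \citet{Fot21} and \citet{Kal26}. If every subject is examined once, the model is a monotone single-index model, which can be learned in polynomial time with an unknown link \citep{KS09,Kak11}. The second result does not extend to brackets, since the failure time itself decides which examinations become endpoints. We know of no earlier polynomial-time algorithm with a polynomial rate, and no hardness result, for brackets with both an unknown error law and an unknown covariate-dependent examination process.

In this paper, we answer the question on a H\"older scale, under the boundedness and overlap conditions (A1)--(A3) of Section \ref{ss:theory}. Let $\alpha$ be the H\"older exponent of the error density. If ternary learning parity with noise (LPN) is hard, a polynomial-time estimator with a polynomial rate exists \emph{if and only if} $\alpha\ge1/2$. The existence half is unconditional. Below the threshold the obstacle is computational, since exhaustive search still has a polynomial rate. The obstacle also disappears when the first examination time is recorded, although that time is ignorable in the sense of \citet{HR91}. Table \ref{tab:rates} shows the size of the gap.

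\begin{table}[H]
\caption{Worst-case estimation error under (A1)--(A3) when $p$ is a sufficiently large fixed power of $\log n$. The starred entry combines an unconditional upper bound with a lower bound that holds for infinitely many $n$ if ternary LPN is subexponentially hard. The other entries are unconditional upper bounds.}
\label{tab:rates}
\begin{center}
\begin{tabular}{llcc}
\toprule
Data & Running time & $\alpha<1/2$ & $\alpha\ge1/2$\\
\midrule
Brackets & unrestricted & $n^{-1/4}$ & $n^{-1/3+o(1)}$\\
Brackets & polynomial & $(\log n)^{-\Theta(1)}\ {}^*$ & $n^{-1/3+o(1)}$\\
Brackets and first examination time & polynomial & $n^{-1/3+o(1)}$ & $n^{-1/3+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The closest earlier phenomenon was found by \citet{Mon15} and \citet{BGS14}: parameters of certain graphical models are hard to recover from their sufficient statistics. There the whole sample is replaced by averages, whereas we keep every subject's record and omit at most one date from it. \citet{RR97} showed that a coarsening mechanism that drops out of the likelihood can still matter statistically. Known computational barriers for incomplete data involve nonconvex cells \citep{Fot21} or observations missing not at random \citep{Ver26}. In our hard instances the cells are intervals, the coarsening is at random, the model is correctly specified, and the error density is nearly standard normal.

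Section \ref{sec2} introduces the model and the estimators, states the theorems, and treats clustered data. Section \ref{sec3} discusses their scope. Complete proofs follow in the Supplementary Materials.

\section{Statistical Model}
\label{sec2}

\subsection{Brackets and examination times}

Consider $n$ independent subjects from the model
\begin{equation}\label{eq:aft}
\log T=\xx^T\bbeta_0+\varepsilon,
\end{equation}
where $\xx\in\mathbb R^p$ and $\varepsilon$ has an unknown distribution function $F_0$. A subject is examined at the log times $W=(W_1<\dots<W_K)$. The joint law of $(\xx,W)$ is unknown, and $\varepsilon$ is independent of $(\xx,W)$. Put $W_0=-\infty$ and $W_{K+1}=\infty$, and let $(U,V]$ be the cell $(W_{k-1},W_k]$ that contains $\log T$. We call $(\xx,U,V)$ the \emph{bracket data} and $(\xx,U,V,W_1)$ the \emph{augmented data}. For both, the likelihood is
\[
\prod_{i=1}^n\{F(V_i-\xx_i^T\bbeta)-F(U_i-\xx_i^T\bbeta)\}
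\]
times a factor that involves only the law of $(\xx,W)$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B=\{\bb:\|\bb\|_1\le1/4\}$ for the parameter space, and $\Pi$ for the Euclidean projection onto $\mathbb B$. A known constant $\kappa\ge300$ bounds the quantities in the regularity conditions below.

\subsection{Estimation by localized concave programs}
\label{ss:alg}

Let $H_0(t\mid\xx)=F_0(t-\xx^T\bbeta_0)$. A \emph{candidate} is any function $H(t\mid\xx)$, not necessarily monotone, with the conventions $H(-\infty\mid\xx)=0$ and $H(\infty\mid\xx)=1$. Define
\[
R_H=\frac{H(V\mid\xx)-H(U\mid\xx)}{l(U,V)},
\]
where $l(U,V)=V-U$ for a bounded bracket and $l(U,V)=1$ otherwise. Let $\Lambda$ be the logarithm on $[1/(2\kappa),\kappa]$, continued outside this interval by its second-order Taylor polynomial at the nearer endpoint. A similar continuation is used for empirical likelihood \citep{Owen01}. Our criterion is the sample mean of $\Lambda(R_H)$. It is concave in $H$ and remains defined when $H$ gives a bracket negative mass.

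The candidates $F(t-\xx^T\bb)$ do not form a convex set. Near a current value $\bb$ we therefore use the convex class
\begin{equation}\label{eq:class}
\cH(\bb,N)=\Big\{\sum_{|\nu|\le q}\xx^\nu A_\nu(t-\xx^T\bb):\ \sum_{|\nu|\le q}|A_\nu|_N\le B\Big\}.
\end{equation}
Here $\xx^\nu$ runs over the monomials of degree at most $q$, each $A_\nu$ is a $2\pi$-periodic trigonometric polynomial of degree at most $N$, and $|A|_N$ is the maximum of $|A|+|A'|$ over $8N$ equally spaced points of a period. Algorithm \ref{alg} fits this class, updates $\bb$, and then increases the resolution $N$. The degree $q$ stays fixed. Polynomial relaxations and their combination with localization are ideas from the learning of halfspaces \citep{SSS11,Dan15}.

\begin{algorithm}[H]
\caption{Localized concave programs for bracket data}\label{alg}
\small
\begin{algorithmic}[1]
\Require Brackets, and constants $c_0,\lambda,M,q,C_1,C_2$ that depend only on $\kappa$ (see Section \ref{s:c})
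\State Set $B=C_1p^{q/2}$ and $r_n=C_2(p^{2q}\log^2n/n)^{1/3}$.
\State Split the sample into $2\lceil c_0^{-1}\log n\rceil$ equal batches, and set $\bb={\bf 0}$ and $r=1/4$.
\While{$r\ge r_n$}
\State On a new batch, maximize the mean of $\Lambda(R_H)$ over $\cH(\bb,\lceil M/r\rceil)$ to within $1/n$, giving $\hat H$.
\State On another new batch, find the sample covariance $\hat\ba$ of $\xx$ and $\int_{-1/2}^{1/2}\hat H(e+\xx^T\bb\mid\xx)\,de$.
\State Replace $\bb$ by $\Pi(\bb-\lambda\hat\ba)$ and $r$ by $(1-c_0)r$.
\EndWhile
\State \Return $\hat\bbeta=\bb$
\end{algorithmic}
\end{algorithm}

\subsection{Asymptotic results}
\label{ss:theory}

For $0<\alpha\le1$, let $\cP_p(\alpha)$ be the set of laws in model \eqref{eq:aft} that satisfy the following conditions.

\begin{description}
\item[\rm (A1)] $\|\xx\|_\infty\le1$ and $\bbeta_0\in\mathbb B$. For every unit vector $\uu$, $\var(\uu^T\xx)\ge1/\kappa$ and $E\exp\{(\uu^T\xx)^2/\kappa\}\le2$.
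\item[\rm (A2)] On $[-3,3]$, $F_0$ has a density $f_0$ with $1/\kappa\le f_0\le\kappa$ and $|f_0(t)-f_0(t')|\le\kappa|t-t'|^\alpha$.
\item[\rm (A3)] $1\le K\le\kappa$ and $W_1,\dots,W_K\in[-2,2]$. Given $\xx$, $W_1$ has a density that is at most $\kappa$ everywhere and at least $1/\kappa$ on $[-1,1]$.
\end{description}

The lower bound in (A3) makes the residual examination times of different subjects overlap, which identifies $\bbeta_0$. Later examinations may depend arbitrarily on $\xx$ and $W_1$, and may be arbitrarily close together. All $O_P$ statements are uniform over $\cP_p(\alpha)$ and $1\le p\le n$. Polynomial time means time polynomial in $(n,p)$ for fixed $\kappa$.

\begin{theorem}\label{thm1}
Under (A1)--(A3), there are estimators with the following errors $\|\hat\bbeta-\bbeta_0\|$.
\begin{enumerate}[label=(\alph*)]
\item From bracket data, by exhaustive search, for every $\alpha$: $O_P\{n^{-1/4}+(p\log n/n)^{1/2}\}$.
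\item From augmented data, in polynomial time, for every $\alpha$: $O_P\{(p/n)^{1/3}\}$.
\item From bracket data, in polynomial time, for $\alpha\ge1/2$: $O_P\{p^{C}(\log^2n/n)^{1/3}\}$, where $C$ depends only on $\kappa$. This is attained by Algorithm \ref{alg}.
\item From bracket data, in polynomial time, for every $\alpha$: $O_P\{(\log n)^{-1/2}+(p/n)^{1/4}\}$.
\end{enumerate}
\end{theorem}

Part (c) is the main positive result. Part (b) uses only the status at the first examination and is close to known results for monotone single-index models; we include a short proof for our class. Each estimator also selects variables. If its error is $o_P(\tau_n)$ and every nonzero coefficient exceeds $2\tau_n$ in absolute value, then thresholding at $\tau_n$ recovers the true model with probability tending to one.

We next show that the logarithm in part (d) reflects a real barrier. Identify $\mathbb Z_3$ with $\{-1,0,1\}$. A ternary LPN sample with secret $\bs\in\mathbb Z_3^p$ is a pair
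\[
(\ba,y),\qquad y=\ba^T\bs+e\pmod 3,
\]
where $\ba$ is uniform on $\mathbb Z_3^p$ and the independent noise $e$ equals $0,1,-1$ with probabilities $2/3,1/6,1/6$. This is the learning with errors problem of \citet{Reg09} with modulus three. We also use the statistical query model of \citet{Kea98}. A query of tolerance $\tau$ names a function $\psi(\xx,U,V)\in[-1,1]$ and receives any number within $\tau$ of its mean.

\begin{theorem}\label{thm2}
Let $0<\alpha<1/2$, $k_\alpha=\lceil9/(1-2\alpha)\rceil$ and $\gamma=\frac43p^{-2k_\alpha}$. For all large $p$ there are laws $P_\bs\in\cP_p(\alpha)$, $\bs\in\{-1,0,1\}^p$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Under $P_\bs$, $\bbeta_0=\gamma\bs$ and $K\le2$. The law of $\xx$ is within a factor $1+o(1)$ of the uniform law on $\{-1,0,1\}^p$. The error density is within $O(1/p)$ of the standard normal density in the $\alpha$-H\"older norm.
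\item An algorithm that is not given $\bs$ converts independent LPN samples with secret $\bs$ into independent bracket data from $P_\bs$, in expected time polynomial in $p$ per observation.
\item Any algorithm that recovers every $\bs$ with probability at least $1/4$ from statistical queries of tolerance $\tau$ to $P_\bs$ makes at least $\tau^2(3^p-4)/16$ queries in the worst case.
\end{enumerate}
\end{theorem}

Theorem \ref{thm2} is unconditional. To draw conclusions about all algorithms we use one of two standard hardness assumptions. The fastest known algorithms for LPN, of the type introduced by \citet{BKW03}, take time $\exp\{O(p/\log p)\}$.

\begin{description}
\item[\rm (H1)] No randomized algorithm with running time polynomial in $p$ recovers every secret from LPN samples with probability at least $1/4$ for all large $p$.
\item[\rm (H2)] For some $a\in(0,1)$, the same holds for running time $\exp(p^a)$.
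\end{description}

\begin{theorem}\label{thm3}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Assume (H1). A polynomial-time estimator from bracket data with error $O_P(p^Cn^{-c})$ over $\cP_p(\alpha)$, for some constants $C,c>0$, exists if and only if $\alpha\ge1/2$.
\item Assume (H2), and let $\alpha<1/2$, $p=\lceil(\log n)^{2/a}\rceil$ and $A=1+4k_\alpha/a$. Every polynomial-time estimator $\hat\bbeta$ and every polynomial-time selection rule $\hat S$ based on bracket data satisfy
\[
\limsup_{n\to\infty}\max_\bs P_\bs\{\|\hat\bbeta-\bbeta_0\|\ge(\log n)^{-A}\}\ge\tfrac13,\qquad
\limsup_{n\to\infty}\max_\bs P_\bs\{\hat S\ne\operatorname{supp}(\bbeta_0)\}\ge\tfrac13 .
\]
On the same laws, thresholding the estimator of Theorem \ref{thm1}(a) or \ref{thm1}(b) at $n^{-1/5}$ recovers $\operatorname{supp}(\bbeta_0)$ with probability tending to one, uniformly in $\bs$.
\end{enumerate}
\end{theorem}

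In part (b) every nonzero coefficient is larger than $n^{-1/2}$ by a factor $n^{1/2-o(1)}$. Nevertheless, under (H2), no choice of loss, penalty or smoothing gives a polynomial-time method on brackets with the oracle property uniformly over this family.

The exponent $1/2$ enters the two proofs in different ways. At resolution $1/N$, the root mean square error in approximating $R_{H_0}$ is of order $N^{-1/2-\alpha}$. This is of no larger order than a location error $1/N$ exactly when $\alpha\ge1/2$, which lets Algorithm \ref{alg} contract. In the other direction, changes in the error law and the examination law can cancel a regression effect of size $\gamma$ up to a remainder $\gamma^{3/2}$, apart from powers of $p$. A ripple in $F_0$ of period $3\gamma$ may have height $\gamma^{1+\alpha}$. When $\alpha<1/2$ it is large enough to turn that remainder into a noisy parity.

\begin{remark}
We describe algorithms in exact arithmetic, but running times refer to the usual bit model, in which an estimator reads polynomially many digits of each observation. All functions that we use can be evaluated to that precision in polynomial time. In particular, the digits produced in Theorem \ref{thm2}(b) can be generated with exponentially small error in total variation, which does not affect Theorem \ref{thm3}.
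\end{remark}

\subsection{Extension to clustered data}

Suppose that the subjects form $n$ independent clusters of sizes $m_1,\dots,m_n$, and draw one member uniformly from each cluster, as in \citet{HSW01}. This is the randomized form of the weight $1/m_i$ used for informative cluster size by \citet{Seon26}. If the drawn members have a common law in $\cP_p(\alpha)$, then Theorem \ref{thm1} applies to them, whatever the dependence within clusters. The lower bounds apply as well, because clusters of size one are allowed. Under (H1), the threshold in this marginal model is therefore also $\alpha=1/2$.

\section{Conclusions}
\label{sec3}

Within the classes $\cP_p(\alpha)$, exact failure times are not needed for polynomial-time estimation at a polynomial rate. It suffices that the error density have half a derivative, or that the first examination time be recorded. If neither holds, such estimation is impossible under (H1). The practical consequence is that the first examination time is worth keeping when interval-censored data are archived, even though the likelihood does not use it.

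The results have limits. The lower bounds are worst-case statements with growing $p$, so they do not contradict fixed-dimensional asymptotic theory. Their examination law depends on $\bbeta_0$, and the two examinations are only $3\gamma/2$ apart; we claim no hardness for a known examination law or a fixed minimum gap. The rates in Theorem \ref{thm1} are not claimed to be minimax. The polynomial exponents in its parts (c) and (d) depend on $\kappa$ and may be large, and we have not studied these algorithms numerically. Root-$n$ inference following Algorithm \ref{alg} is left for future work.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

Throughout, $c$, $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ are positive and depend only on $\kappa$. A constant $C_M$ may also depend on $M$.

\section{Proof of Theorem \ref{thm1}}

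\subsection{Two lemmas}

All residuals $W_k-\xx^T\bb$ with $1\le k\le K$ and $\bb\in\mathbb B$ lie in $[-9/4,9/4]$. Hence (A2) gives $R_0:=R_{H_0}\in[1/(2\kappa),\kappa]$. By (A1),
\begin{equation}\label{eq:mom}
E(\uu^T\xx)^{2k}\le2\kappa^kk!\,\|\uu\|^{2k},\qquad k\ge1 .
\end{equation}
For a candidate $H$, put $\cE(H)=E(R_H-R_0)^2$ and $D=H-H_0$.

\begin{lemma}\label{lem1}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\cE(H)\gtrsim E\int_{-1}^1D(t\mid\xx)^2\,dt$.
\item If $D(\cdot\mid\xx)$ is bounded by $a_0(\xx)$ and is $a_1(\xx)$-Lipschitz on $[-2,2]$, then $\cE(H)\lesssim E(a_0^2+a_0a_1)$.
\item Let $\cH$ be a fixed class with $|R_H|\le B$, where $B\ge\kappa$. Suppose that a subset of size $\mathcal N$ approximates every $R_H$ uniformly within $1/m$. If $\hat H\in\cH$ maximizes the mean of $\Lambda(R_H)$ over $m$ observations to within $1/m$, then with probability at least $1-1/m$,
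\[
\cE(\hat H)\lesssim\inf_{H\in\cH}\cE(H)+B^2\log(2\mathcal Nm)/m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $(\xx,W)$. Let $\Delta_k$ denote the increment over the $k$th cell, and let $l_k=l(W_{k-1},W_k)$. That cell has probability $\Delta_kH_0\asymp l_k$, so
\[
\cE(H)\asymp E\sum_{k=1}^{K+1}(\Delta_kD)^2/l_k .
\]
The first term is $D(W_1\mid\xx)^2$, which gives (i) by (A3). The two outer terms are at most $a_0^2$, and each of the other $K-1$ terms is at most $2a_0a_1$. This gives (ii).

For (iii), let $Z_H=\Lambda(R_0)-\Lambda(R_H)$. Since $\Lambda'(R_0)=1/R_0$,
\[
E\{\Lambda'(R_0)(R_H-R_0)\mid\xx,W\}=\sum_k\Delta_kD=0 .
\]
Also $\kappa^{-2}\le-\Lambda''\le4\kappa^2$ on the whole line. Taylor's formula therefore gives $EZ_H\asymp\cE(H)$. Moreover $|Z_H|\lesssim B|R_H-R_0|\lesssim B^2$, so $EZ_H^2\lesssim B^2EZ_H$. By Bernstein's inequality and a union bound, with probability at least $1-1/m$ the sample means satisfy
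\[
|\bar Z_H-EZ_H|\le\tfrac12EZ_H+CB^2\log(2\mathcal Nm)/m
\]
on the finite subset. The bound extends to $\cH$, because the approximation changes $Z_H$ by $O(B/m)$. Combining it with $\bar Z_{\hat H}\le\bar Z_H+1/m$ proves (iii).
\end{proof}

The second lemma is the usual bound for projected stochastic approximation.

\begin{lemma}\label{lem2}
Suppose that a random vector $G(\bb)$ satisfies $E\|G(\bb)\|^2\le\sigma^2$ and
$EG(\bb)^T(\bb-\bbeta_0)\ge c\|\bb-\bbeta_0\|^2-\xi$ for all $\bb\in\mathbb B$. Let $\bb_1={\bf0}$ and
$\bb_{k+1}=\Pi[\bb_k-G_k(\bb_k)/\{c(k+1)\}]$, where the $G_k$ are independent copies of $G$. Then
$E\|\bb_{m+1}-\bbeta_0\|^2\le\xi/c+\sigma^2/(c^2m)$.
\end{lemma}

\begin{proof}
Let $v_k=E\|\bb_k-\bbeta_0\|^2$. Projection does not increase the distance to $\bbeta_0$, so expanding the square gives
$k(k+1)v_{k+1}\le(k-1)kv_k+2k\xi/c+\sigma^2/c^2$. Sum over $k=1,\dots,m$.
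\end{proof}

\subsection{Parts (a), (b) and (d)}

For $\eta=1/k$ with $k$ a positive integer, there is an explicit set $\mathcal F_\eta$ of at most $e^{C/\eta}$ functions on $[-9/4,9/4]$, each $C$-Lipschitz with values in $[0,1]$, one of which is uniformly within $C\eta$ of $F_0$. To build it, divide $[-3,3]$ into $k$ equal intervals. Take all piecewise linear functions whose values at the knots lie in $\eta\mathbb Z\cap[0,1]$ and have increments in $[0,(6\kappa+1)\eta]$, and smooth each by a moving average of width $\eta$. Rounding $F_0$ down at the knots gives the required member. Set $F(-\infty)=0$ and $F(\infty)=1$.

For $H_{F,\bb}(t\mid\xx)=F(t-\xx^T\bb)$ with $F\in\mathcal F_\eta$ and $\bb\in\mathbb B$, we have
\begin{equation}\label{eq:ident}
\|\bb-\bbeta_0\|^2\lesssim\cE(H_{F,\bb})\lesssim\|F-F_0\|_\infty+\|\bb-\bbeta_0\|,
\end{equation}
where the supremum norm is over $[-9/4,9/4]$. The upper bound follows from Lemma \ref{lem1}(ii). The lower bound follows from Lemma \ref{lem1}(i), $f_0\ge1/\kappa$ and (A1), since
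\[
\cE(H_{F,\bb})\gtrsim\int_{-3/4}^{3/4}\var F_0\{e+\xx^T(\bb-\bbeta_0)\}\,de\gtrsim\var\{\xx^T(\bb-\bbeta_0)\}.
\]

\paragraph{Part (a).} Take $\eta\asymp n^{-1/2}$, and maximize the criterion over $F\in\mathcal F_\eta$ and over $\bb$ in a $1/n$-net of $\mathbb B$ of size at most $(3n)^p$. Lemma \ref{lem1}(iii) and the upper bound in \eqref{eq:ident} give $\cE(\hat H)=O_P(n^{-1/2}+p\log n/n)$. The lower bound in \eqref{eq:ident} completes the proof.

\paragraph{Part (b).} For two subjects $i=1,2$, let $e_i$ be the residual $W_1-\xx^T\bb$ of subject $i$, and let $Y_i=I(U_i=-\infty)$. For $0<h\le1/4$, put
\[
G(\bb)=h^{-1}I(|e_1-e_2|\le h)(Y_1-Y_2)(\xx_1-\xx_2).
\]
This is a smoothed score for the rank correlation of \citet{Han87}. Let $y=(\xx_1-\xx_2)^T(\bb-\bbeta_0)$. Given the covariates and examination times, $Y_1-Y_2$ has mean $\tilde f\,(e_1-e_2+y)$ for some $\tilde f\in[1/\kappa,\kappa]$. When $|e_1-e_2|\le h$, the product of this mean with $y$ is at least $y^2/(2\kappa)-\kappa h^2/2$. Given the covariates, the densities of $e_1$ and $e_2$ are at most $\kappa$, and at least $1/\kappa$ on $[-3/4,3/4]$. Thus $P(|e_1-e_2|\le h\mid\xx_1,\xx_2)\asymp h$. Lemma \ref{lem2} applies to disjoint pairs with $\xi\lesssim h^2$ and $\sigma^2\lesssim p/h$. Take $h=(p/n)^{1/3}/4$.

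\paragraph{Part (d).} Consider the Wilcoxon score of \citet{PP72},
\[
w_F(\bb)=F(U-\xx^T\bb)+F(V-\xx^T\bb)-1 .
\]
Let $a_k=F_0(W_k-\xx^T\bb)$ and $a_k^0=F_0(W_k-\xx^T\bbeta_0)$ for $0\le k\le K+1$. Because $\sum_k(a_k+a_{k-1})(a_k-a_{k-1})=1$, summation by parts gives
\[
E\{w_{F_0}(\bb)\mid\xx,W\}=\sum_{k=1}^K(a_{k+1}-a_{k-1})(a_k-a_k^0).
\]
The weights $a_{k+1}-a_{k-1}$ are nonnegative and sum to $1+a_K-a_1\ge1$. Let $y=\xx^T(\bb-\bbeta_0)$, and let $F^*\in\mathcal F_\eta$ be within $C\eta$ of $F_0$. It follows that
\[
-y\,E\{w_{F^*}(\bb)\mid\xx,W\}\ge y^2/\kappa-C\eta|y|\ge y^2/(2\kappa)-C\eta^2 .
\]
Take $\eta\asymp1/\log n$, so that $|\mathcal F_\eta|\le n^C$. For each $F\in\mathcal F_\eta$, run the recursion of Lemma \ref{lem2} with $G(\bb)=-\xx\,w_F(\bb)$ on half of the sample, and call the output $\bb_F$. Then $E\|\bb_{F^*}-\bbeta_0\|^2\lesssim\eta^2+p/n$. On the other half, maximize the criterion over the candidates $H_{F,\bb_F}$. Lemma \ref{lem1}(iii) and \eqref{eq:ident} show that the selected vector has squared error $O_P\{\eta+(p/n)^{1/2}\}$.

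\subsection{Part (c)}
\label{s:c}

We use two classical facts \citep[Chapters 4 and 7]{DL93}. By Jackson's theorem, a $2\pi$-periodic function whose derivative is H\"older of order $1/2$ with constant $C$ is uniformly within $O(CN^{-3/2})$ of a trigonometric polynomial of degree at most $N$. By Bernstein's inequality for such polynomials, $\|A'\|_\infty\le N\|A\|_\infty$. The latter implies $\max(\|A\|_\infty,\|A'\|_\infty)\le2|A|_N$, so $|R_H|\le2B+1$ on the class \eqref{eq:class}.

\begin{lemma}\label{lem3}
Let $\alpha\ge1/2$ and $M\ge1$. There are $q\ge1$ and $C_1\ge\kappa$, depending only on $(\kappa,M)$, with the following property. If $B=C_1p^{q/2}$, $\bb\in\mathbb B$, $\|\bb-\bbeta_0\|\le r\le1/4$ and $N=\lceil M/r\rceil$, then some $H^*\in\cH(\bb,N)$ has $\cE(H^*)\lesssim r^2/M^2$. The implied constant does not depend on $M$.
\end{lemma}

\begin{proof}
Multiply $F_0$ by a smooth cutoff that equals one on $[-9/4,9/4]$ and is supported in $(-3,3)$. Extend the product periodically to $\tilde F$, whose derivative is H\"older of order $1/2$ with constant $C$. Choose $\Theta_j$ of degree at most $2^j$ with $\|\tilde F-\Theta_j\|_\infty\lesssim2^{-3j/2}$. The first two derivatives of $\Theta_{j+1}-\Theta_j$ are then $O(2^{-j/2})$ and $O(2^{j/2})$. Let $\Theta=\Theta_j$, where $2^j\le N<2^{j+1}$. Summing these bounds, and using Bernstein's inequality again for higher derivatives, gives
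\[
\|\tilde F-\Theta\|_\infty\lesssim N^{-3/2},\qquad
\|\tilde F'-\Theta'\|_\infty\lesssim N^{-1/2},\qquad
\|\Theta^{(k)}\|_\infty\lesssim N^{k-3/2}\quad(k\ge2),
\]
with a constant that does not depend on $k$.

Put $e=t-\xx^T\bb$ and $y=\xx^T(\bbeta_0-\bb)$, so that $H_0=\tilde F(e-y)$ for $|t|\le2$. Define
\[
H^*(t\mid\xx)=\sum_{k=0}^q(-y)^k\Theta^{(k)}(e)/k!,\qquad Z=(N|y|)^{q+1}/(q+1)! .
\]
Taylor's formula for $\Theta$ and for $\Theta'$ gives
\[
|H^*-H_0|\lesssim N^{-3/2}(1+Z),\qquad|\partial_t(H^*-H_0)|\lesssim N^{-1/2}(1+Z).
\]
By Lemma \ref{lem1}(ii), $\cE(H^*)\lesssim N^{-2}(1+EZ^2)$. Since $Nr\le2M$, \eqref{eq:mom} gives $EZ^2\le2(4\kappa M^2)^{q+1}/(q+1)!$. Choose $q$ so that this is at most one.

It remains to check the constraint in \eqref{eq:class}. The absolute monomial coefficients of $y^k$ sum to at most $(p^{1/2}r)^k$, and $|\Theta^{(k)}|_N\lesssim N^k$ for all $k\ge0$. Hence $\sum_\nu|A_\nu|_N\lesssim e^{2M}p^{q/2}$, which determines $C_1$.
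\end{proof}

Consider a round of Algorithm \ref{alg}, conditionally on the earlier rounds, and suppose that $\bdelta=\bbeta_0-\bb$ has $\|\bdelta\|\le r$. This is true in the first round. Put
\[
\Psi(y)=\int_{-1/2}^{1/2}F_0(e-y)\,de,\qquad\ba_0=\cov\{\xx,\Psi(\xx^T\bdelta)\}.
\]
On $[-1/2,1/2]$ the slope of $\Psi$ lies in $[-\kappa,-1/\kappa]$. Also, \eqref{eq:mom} implies $\|\cov\{\xx,g(\xx)\}\|^2\lesssim Eg(\xx)^2$ for any $g$. Therefore $\bdelta^T\ba_0\le-\|\bdelta\|^2/\kappa^2$ and $\|\ba_0\|\lesssim\|\bdelta\|$. We can thus fix $\lambda,c_0\in(0,1/3)$, depending only on $\kappa$, such that
\begin{equation}\label{eq:contract}
\|\bdelta+\lambda\ba_0\|\le(1-3c_0)\|\bdelta\| .
\end{equation}

The batch size is $m\asymp n/\log n$. The coefficient functions in \eqref{eq:class} range over a ball of radius $B$ in a normed space of dimension at most $(p+1)^q(2N+1)$. The volume bound for covering numbers lets us take $\log\mathcal N\le C_Mp^qr^{-1}\log n$ in Lemma \ref{lem1}(iii). Together with Lemma \ref{lem3}, this gives, with probability at least $1-1/m$,
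\[
\cE(\hat H)\le Cr^2/M^2+C_Mp^{2q}\log^2n/(rn).
\]
Let $\hat\Psi(\xx)$ be the integral in step 5 of the algorithm. Since $|e+\xx^T\bb|\le3/4$ there, Lemma \ref{lem1}(i) gives $E_\xx\{\hat\Psi(\xx)-\Psi(\xx^T\bdelta)\}^2\lesssim\cE(\hat H)$. Hence $\|\cov(\xx,\hat\Psi)-\ba_0\|^2\lesssim\cE(\hat H)$. As $|\hat\Psi|\le2B$, Hoeffding's inequality gives $\|\hat\ba-\cov(\xx,\hat\Psi)\|^2\lesssim B^2p\log n/m$ with probability at least $1-1/m$. By \eqref{eq:contract}, the updated vector is within
\[
(1-3c_0)r+Cr/M+C_M\{p^{2q}\log^2n/(rn)\}^{1/2}
\]
of $\bbeta_0$. Choose $M$ so that $C/M\le c_0$; this fixes $q$ and $C_1$. Then choose $C_2\ge1$ so that the last term is at most $c_0r$ whenever $r\ge r_n$. The new error is at most $(1-c_0)r$, which closes the induction.

There are at most $\lceil c_0^{-1}\log n\rceil$ rounds, so the final error is at most $r_n$ with probability $1-O(\log^2n/n)$. Each round maximizes a concave function of polynomially many variables, with a polynomial Lipschitz constant, over a polytope described by polynomially many linear constraints. The ellipsoid method does this to accuracy $1/n$ in polynomial time. \qed

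\section{Proof of Theorem \ref{thm2}}

We construct bracket densities of the form
\begin{equation}\label{eq:target}
q=q^0+\Real(h\,\omega^{\xx^T\bs}),\qquad\omega=e^{2\pi\mathrm i/3},
\end{equation}
where $q^0$ does not depend on $\bs$. The amplitude $h$ does depend on $\bs$, so we first describe the dependence that a reduction can handle. The device of shifting an LPN sample to introduce a function of the secret comes from \citet{ACPS09}. Periodic links have been used for cryptographic hardness by, among others, \citet{SZB21}. All limits in this section are as $p\to\infty$, uniformly in $(t,\xx,\bs)$.

\subsection{Character representations}

For a function $h(t,\xx,\bs)$, write $[h]\le B$ if
\begin{equation}\label{eq:rep}
h(t,\xx,\bs)=E_\xi\{c(t,\xx,\xi)\,\omega^{\vv(\xi)^T\bs}\},\qquad|c|\le B,\quad\vv(\xi)\in\mathbb Z_3^p .
\end{equation}
Here the law of the seed $\xi$ must not depend on $(t,\xx,\bs)$, and $\xi$, $\vv$ and the complex coefficient $c$ must be computable without $\bs$ in expected time polynomial in $p$. In particular $|h|\le B$. We use the following rules.

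\begin{itemize}
\item A function that is free of $\bs$ and computable in polynomial time has $[h]\le\sup|h|$.
\item Since $s_j=(\omega^{s_j}-\omega^{-s_j})/(\mathrm i\sqrt3)$, we have $[s_j]\le2$.
\item Bounds multiply under products: use independent seeds and add the vectors $\vv$.
\item Bounds add under sums: choose one summand with probability proportional to its bound, and divide its coefficient by that probability. This also covers a series with geometrically decreasing bounds whose $k$th term costs time polynomial in $(k,p)$.
\item Translating $t$ by a known amount preserves a bound.
\end{itemize}

\subsection{The error law and a reference model}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Set
\[
L=p^{k_\alpha},\qquad d=2/L^2,\qquad\gamma=2d/3,\qquad\rho=\gamma^{1+\alpha}/p,\qquad\epsilon=p^4/L^3 .
\]
Then $L\ge p^{10}$ and $\epsilon/\rho\asymp p^5L^{-(1-2\alpha)}\le p^{-4}$. Hence
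\begin{equation}\label{eq:scales}
\epsilon=o(\rho),\qquad\rho=o(\gamma).
\end{equation}
For $\xx,\bs\in\{-1,0,1\}^p$, let
\[
z=\gamma\,\xx^T\bs,\qquad c_j(t)=\cos(\pi Ljt),\qquad u(t)=4p\gamma\sum_{j=1}^ps_jc_j(t).
\]
Fix a smooth cutoff $\zeta$ that equals one on $[-3,3]$ and vanishes outside $[-4,4]$, and define
\begin{equation}\label{eq:Fs}
F_\bs(e)=\Phi(e)+\zeta(e)\Big\{\phi(e)u(e)+\rho\cos\frac{2\pi e}{3\gamma}\Big\}.
\end{equation}
The first two derivatives of $\zeta\phi u$ are $O(p^3/L)$ and $O(p^4)$. Those of the cosine term are $O(\rho/\gamma)$ and $O(\rho/\gamma^2)$. A function bounded by $a_0$ with Lipschitz constant $a_1$ has $\alpha$-H\"older seminorm at most $2a_0^{1-\alpha}a_1^\alpha$. Thus $F_\bs'-\phi$ has $\alpha$-H\"older norm $O(1/p)$. It is supported in $[-4,4]$ and integrates to zero. Since $\phi(3)>1/300$, for large $p$ the function $F_\bs$ is a distribution function that satisfies (A2).

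Divide $[-1,1)$ into $L$ half-open blocks of length $2/L=Ld$. The \emph{chain} of $t$ is the set of $L$ points of $t+d\mathbb Z$ in the block of $t$. Let $\mathcal I$ be the set of points that are not last in their chain. Because $2p<L$, on every chain the mean of $c_j$ is zero and the mean of $c_jc_k$ is $I(j=k)/2$.

Let $g$ and $m$ be functions on $[-1,1)$, with $m$ equal to zero at every point outside $\mathcal I$. For a function $H$, define
\[
g^+(t)=g(t)-m(t)+m(t-d),\qquad\nabla H(t)=I(t\in\mathcal I)\{H(t+d)-H(t)\},
\]
\[
Q(g,m,H)=\big(gH,\ m\nabla H,\ g^+(1-H)\big).
\]
Suppose that $0\le m\le g$. Draw a first examination $t$ from the density $g/\int g$, and add a second at $t+d$ with probability $m(t)/g(t)$. The last examination then has density $g^+/\int g$. If $\log T$ independently has distribution function $H$, the three components of $Q/\int g$ are the densities of the brackets
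\begin{equation}\label{eq:types}
(-\infty,t],\qquad(t,t+d],\qquad(t,\infty).
\end{equation}

The reference law $P^0$ has $\xx$ uniform on $\{-1,0,1\}^p$ and conditional bracket density $q^0=Q(g_0,m_0,\Phi)$, where
\[
g_0(t)=\frac12+\frac1{4p}\sum_{j=1}^px_jc_j(t),\qquad m_0(t)=\frac18I(t\in\mathcal I).
\]
We have $\int g_0=1$, $g_0\in[1/4,3/4]$ and $g_0^+\in[1/8,7/8]$. Moreover $g_0^+=g_0$ except at the two ends of each chain. It follows that
\begin{equation}\label{eq:q0}
c\le q_1^0,\,q_3^0\le3/4,\qquad q_2^0\asymp\gamma\ \text{ on }\mathcal I .
\end{equation}
The choice of $g_0$ makes the regression effect cancel on average:
\begin{equation}\label{eq:cancel}
g_0\,(4pc_j-x_j)\ \text{ has mean }\ x_j/2-x_j/2=0\ \text{ on every chain.}
\end{equation}

\subsection{Cancelling the regression effect up to order $\epsilon$}

We first omit the cosine term in \eqref{eq:Fs}. Put
\[
H_*(t)=\Phi(t-z)+\phi(t-z)u(t-z),\qquad D(t)=\phi(t)\{u(t)-z\},\qquad J=H_*-\Phi-D .
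\]
The function $D$ is linear in $\bs$. Its $j$th coefficient $\gamma\phi\,(4pc_j-x_j)$ is $O(p\gamma)$ and has derivative $O(p^2L\gamma)$. Hence
\begin{equation}\label{eq:D}
[D]\lesssim p^2/L^2,\qquad[\nabla D]\lesssim p^3/L^3 .
\end{equation}
With $w_j=\phi c_j$, we have
\[
J=\{\Phi(t-z)-\Phi(t)+z\phi(t)\}+4p\gamma\sum_js_j\{w_j(t-z)-w_j(t)\}.
\]
Expand both parts in powers of $z$, and note that $[z]\le2p\gamma$. The entire function $w_j$ is bounded by a constant on the complex disc of radius $1/(pL)$ about $t$. By Cauchy's estimate, its $k$th Taylor coefficient is $O\{(pL)^k\}$. The Taylor coefficients of $\Phi$ are bounded. All these coefficients are computable in time polynomial in $(k,p)$ by the Hermite recursion and Leibniz's rule. Since $p^2L\gamma\asymp p^2/L\to0$, the series rule gives
\begin{equation}\label{eq:J}
[J]\lesssim(p\gamma)^2+p^2\gamma\cdot p^2L\gamma\lesssim\epsilon .
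\end{equation}

We now adjust the examination law. Let
\[
S=-D\Big(\frac{g_0}{\Phi}+\frac{g_0^+}{1-\Phi}\Big),
\]
and let $\bar S(t)$ be the mean of $S$ on the chain of $t$. Away from the two ends of a chain, the coefficient of $s_j$ in $S$ is
\[
-\gamma\,g_0\,(4pc_j-x_j)\,\frac{\phi}{\Phi(1-\Phi)} .
\]
The last factor varies by $O(1/L)$ on a block, and at the two ends the coefficient differs from this expression by $O(p\gamma)$. By \eqref{eq:cancel}, its chain mean is $O(p\gamma/L)$. Thus $[S]\lesssim p^2/L^2$ and $[\bar S]\lesssim p^2/L^3$. Define
\[
g_*=g_0(1-D/\Phi),\qquad m_*(t)=m_0(t)+\sum_{t'\le t}\{S(t')-\bar S(t)\},
\]
where $t'$ runs over the chain of $t$. The sum vanishes at the last point of the chain, so $m_*=0$ off $\mathcal I$. We also have $[m_*-m_0]\lesssim p^2/L$ and
\[
g_*^+=g_0^+-g_0D/\Phi-(S-\bar S)=g_0^+\Big(1+\frac D{1-\Phi}\Big)+\bar S .
\]
Let $q^*=Q(g_*,m_*,H_*)$ and $r=q^0-q^*$. Substituting $H_*=\Phi+D+J$ gives the identities
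\begin{align*}
-r_1&=-g_0D^2/\Phi+g_*J,\\
-r_2&=(m_*-m_0)\nabla\Phi+m_*(\nabla D+\nabla J),\\
-r_3&=-g_0^+D^2/(1-\Phi)+\bar S\,(1-\Phi-D)-g_*^+J .
\end{align*}
By \eqref{eq:D}, \eqref{eq:J} and $\nabla\Phi=O(L^{-2})$,
\begin{equation}\label{eq:r}
[r_1],\ [r_2],\ [r_3]\lesssim\epsilon,\qquad r_2=0\ \text{ off }\mathcal I .
\end{equation}
The same estimates give $[g_*],[g_*^+],[m_*],[H_*]\lesssim1$ and $[\nabla H_*]\lesssim\gamma$.

\subsection{Turning the remainder into a parity}

Let $\theta(t)=2\pi(t-z)/(3\gamma)$. Under \eqref{eq:Fs} and $\bbeta_0=\gamma\bs$, the conditional distribution function of $\log T$ on $[-1,1]$ is $H=H_*+\rho\cos\theta$. Since $d=3\gamma/2$, we have $\cos\theta(t\pm d)=-\cos\theta(t)$. Define
\[
\mu=-\frac{r_2}\rho,\qquad
\lambda_0=r_1+r_3+\frac{r_2(t)+r_2(t-d)}2,\qquad
\lambda_1=\frac{2(r_1-\lambda_0H_*)}\rho,
\]
and take as the final examination law
\[
g=g_*+\lambda_0+\lambda_1\cos\theta,\qquad m=m_*+\mu\cos\theta .
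\]
Then $g^+=g_*^++\lambda_0+\lambda_2\cos\theta$, where $\lambda_2=\lambda_1-\mu(t)-\mu(t-d)$. By \eqref{eq:scales} and \eqref{eq:r}, the bounds $[\mu]$, $[\lambda_0]$, $[\lambda_1]$ and $[\lambda_2]$ are all $o(1)$. Hence $g=g_0+o(1)$, $m=1/8+o(1)$ on $\mathcal I$, and $m=0$ elsewhere. In particular, $0\le m\le g$ and $Z(\xx):=\int g=1+o(1)$.

Define $P_\bs$ as follows. Draw $\xx\in\{-1,0,1\}^p$ with probability proportional to $Z(\xx)$, and draw the examinations from $(g,m)$. Independently draw $\varepsilon\sim F_\bs$, and set $\log T=\gamma\xx^T\bs+\varepsilon$. Condition (A3) holds because $g/Z\in[1/5,1]$ for large $p$. Under the uniform law, every unit projection $\uu^T\xx$ has variance $2/3$ and satisfies $E\exp\{(\uu^T\xx)^2/\kappa\}\le(1-2/\kappa)^{-1/2}$. Reweighting by $1+o(1)$ preserves the bounds in (A1), and $\|\gamma\bs\|_1\le p\gamma\to0$. This proves part (a).

Now let $q=Q(g,m,H)$. Using $2\cos^2\theta=1+\cos2\theta$, we obtain
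\begin{align*}
q_1&=q_1^*+\{\lambda_0H_*+\tfrac12\rho\lambda_1\}+\{\lambda_1H_*+\rho(g_*+\lambda_0)\}\cos\theta+\tfrac12\rho\lambda_1\cos2\theta,\\
q_2&=q_2^*+\{-\rho\mu\}+\{\mu\nabla H_*-2\rho m_*\}\cos\theta-\rho\mu\cos2\theta,\\
q_3&=q_3^*+\{\lambda_0(1-H_*)-\tfrac12\rho\lambda_2\}+\{\lambda_2(1-H_*)-\rho(g_*^++\lambda_0)\}\cos\theta-\tfrac12\rho\lambda_2\cos2\theta .
\end{align*}
The first braced terms in the three lines equal $r_1$, $r_2$ and
$\lambda_0-r_1-\{r_2(t)+r_2(t-d)\}/2=r_3$, respectively. The terms without a cosine therefore sum to $q_i^0$ exactly. Furthermore, since $\omega^{-2}=\omega$,
\[
\cos\theta=\Real\{e^{-2\pi\mathrm it/(3\gamma)}\omega^{\xx^T\bs}\},\qquad
\cos2\theta=\Real\{e^{4\pi\mathrm it/(3\gamma)}\omega^{\xx^T\bs}\}.
\]
This gives \eqref{eq:target}. Reading off the coefficients and using \eqref{eq:scales},
\begin{equation}\label{eq:h}
[h_1]=o(1),\qquad[h_3]=o(1),\qquad[h_2]\lesssim\gamma\epsilon/\rho+\rho=o(\gamma).
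\end{equation}
Since $h_2=0$ off $\mathcal I$, we may multiply the coefficient in its representation by $I(t\in\mathcal I)$.

\subsection{Parts (b) and (c)}

Given an LPN sample $(\ba,y)$, draw $i$ uniformly from $\{1,2,3\}$, draw $t$ uniformly from $[-1,1)$, and draw a seed $\xi$ for the representation \eqref{eq:rep} of $h_i$. Let $c$ and $\vv$ belong to that representation, and set $\xx=\ba-\vv(\xi)\pmod3$. With probability
\[
q_i^0(t\mid\xx)+2\Real\{c(t,\xx,\xi)\,\omega^y\},
\]
output $\xx$ and the $i$th bracket in \eqref{eq:types}. Otherwise start again with a new sample. By \eqref{eq:q0} and \eqref{eq:h}, this number lies in $[0,1]$ for large $p$.

The vector $\xx$ is uniform and independent of $(i,t,\xi)$ and of the LPN noise $e$. Moreover $y=\xx^T\bs+\vv(\xi)^T\bs+e\pmod3$ and $E\omega^e=1/2$. Given $(\xx,i,t)$, the acceptance probability is therefore
\[
q_i^0+\Real(h_i\,\omega^{\xx^T\bs})=q_i(t\mid\xx).
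\]
An accepted observation has density proportional to $q_i(t\mid\xx)$, which is exactly its density under $P_\bs$. Each trial is accepted with probability $1/6+o(1)$ and takes expected polynomial time. This proves (b).

For (c), regard a query $\psi$ as a function of $(\xx,i,t)$. The substitution $\ba=\xx+\vv(\xi)$ in \eqref{eq:target} and \eqref{eq:rep} gives
\[
3^{-p}\sum_{\xx,i}\int\psi\,q_i\,dt=P^0\psi+\Real\hat f_\psi(\bs),\qquad
\hat f_\psi(\bs)=3^{-p}\sum_\ba f_\psi(\ba)\,\omega^{\ba^T\bs},
\]
where $f_\psi(\ba)=\sum_i\int E_\xi\{\psi(\ba-\vv,i,t)\,c(t,\ba-\vv,\xi)\}\,dt$. This function does not depend on $\bs$, and $|f_\psi|\le1/2$ for large $p$ by \eqref{eq:h}. Dividing by the same identity for $\psi=1$ gives $|P_\bs\psi-P^0\psi|\le2|\hat f_\psi(\bs)|+2|\hat f_1(\bs)|$. By Parseval's identity,
\[
\sum_\bs(P_\bs\psi-P^0\psi)^2\le4 .
\]
The rest is the counting argument of \citet{Blum94}. The answer $P^0\psi$ is valid for all but $4/\tau^2$ secrets. Fix the random bits of an algorithm that makes at most $k$ queries, and give this answer whenever it is valid. All but $4k/\tau^2$ secrets then lead to the same output, so the algorithm is correct for at most $4k/\tau^2+1$ secrets. Averaging over the random bits gives $4k/\tau^2+1\ge3^p/4$. \qed

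\section{Proof of Theorem \ref{thm3}}

For (a), existence when $\alpha\ge1/2$ is Theorem \ref{thm1}(c). Let $\alpha<1/2$, and suppose that such an estimator exists. Choose $n\ge p$ polynomial in $p$ with $p^Cn^{-c}=o(\gamma)$. Generate $n$ brackets from LPN samples by Theorem \ref{thm2}(b), and round the coordinates of $\hat\bbeta/\gamma$ to the nearest integers. This recovers $\bs$ with probability tending to one, in expected polynomial time. Stopping at $100$ times a bound on the expected time loses at most $1/100$ in probability, so (H1) is contradicted.

For (b), every large integer $p$ equals $\lceil(\log n)^{2/a}\rceil$ for $n=\lfloor\exp(p^{a/2})\rfloor$. For this $n$, any time polynomial in $(n,p)$ is $o\{\exp(p^a)\}$, and $(\log n)^{-A}<\gamma/2$ eventually. If the first inequality failed, the same reduction would recover every secret with probability at least $2/3-1/100$ in time $\exp(p^a)$ for all large $p$, contrary to (H2).

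Suppose that the second inequality fails. Replacing $y$ by $y+\sum_ja_j$ changes the secret to $\bs+(1,\dots,1)\pmod3$. Run the selection rule on two independent simulated data sets, one for each secret. With probability at least $4/9$ it reveals both $\{j:s_j=0\}$ and $\{j:s_j=-1\}$, and hence $\bs$. After truncating the running time as before, this contradicts (H2).

Finally, for this $p$ the errors in Theorem \ref{thm1}(a) and (b) are $o_P(n^{-1/5})$, while $\gamma n^{1/5}\to\infty$. Thresholding at $n^{-1/5}$ therefore recovers the support with probability tending to one. \qed

\end{document}
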